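# Private Learning on Networks Must Proceed in Lockstep

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the cost of minimizing the average of $n$ convex objectives over a network when no agent may learn more about the others than the sum of their objectives. Each agent accesses its objective through gradient queries. Let $d$ be the network diameter and $K^*$ the number of queries that a single machine needs. In high dimension, on every 2-connected network, private optimization takes $\Theta(dK^*)$ rounds and $\Theta(nK^*)$ queries. The lower bounds allow unbounded messages, correlated randomness and exponentially many local steps, and they need only one curious agent. They hold even when the objectives are so similar that $O(d)$ rounds suffice without privacy. Privacy therefore removes the gains from local steps, data similarity, client sampling and variance reduction. A perfectly private algorithm matches both bounds.

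## I. Introduction

In distributed learning, $n$ agents hold private loss functions $f_1,\dots,f_n$ and cooperate to minimize their average. Gade and Vaidya [1] showed that privacy need not cost accuracy, because noise that cancels across the network leaves the optimum unchanged. For polynomial objectives, their function sharing algorithm conceals how the sum is divided among the honest agents. For two state-perturbing algorithms with noise level $\Delta$, they bounded the error after $T$ rounds by $O((1+\Delta^2)\log T/\sqrt T)$. They interpreted this as a trade-off between convergence and privacy. That bound leaves open whether privacy itself slows optimization down, and by how much.

Secure summation is cheap, so one might expect no slowdown. However, the fastest distributed algorithms do more than add gradients taken at a common point. They take local steps, precondition with local data, or consult a few agents at a time. Their iterates then depend on how the sum is divided, even if all messages are securely aggregated. We prove that this dependence cannot be removed without losing the speedup. Our contributions are the following.

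- Every private algorithm needs $\Omega(dK^*)$ rounds and $\Omega(nK^*)$ gradient queries, for convex and for strongly convex objectives. This is the cost of consulting the whole network at every step of a centralized method.
- Both bounds hold for nearly identical objectives, and for a very weak privacy requirement.
- Network-balanced noise at common query points attains both bounds with perfect privacy. In high dimension, weak privacy thus costs as much as perfect privacy.

The table shows the resulting separations under the hypotheses of Theorem 3. Here $\varepsilon$ is the accuracy, $L$ the gradient bound, $N$ the smoothness, $\kappa=N/\mu$ the condition number, and $\zeta$ the dissimilarity of the objectives.

| Objectives | Rounds, no privacy | Rounds, private | Queries, no privacy | Queries, private |
|---|---|---|---|---|
| Convex, $N\ge L^4/\varepsilon^3$ | $O(dL/\varepsilon)$ | $\Theta(dL^2/\varepsilon^2)$ | $O(L^2/\varepsilon^2)$ | $\Theta(nL^2/\varepsilon^2)$ |
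| Convex, $\zeta=C\varepsilon$ | $O(d)$ | $\Theta(dK^*)$ | $O(n+K^*)$ | $\Theta(nK^*)$ |
| Strongly convex, $\zeta=\mu/4$ | $O(d\log\frac N\varepsilon)$ | $\Theta(d\sqrt\kappa\log\frac N\varepsilon)$ | $\tilde O(n+\sqrt\kappa)$ | $\Theta(n\sqrt\kappa\log\frac N\varepsilon)$ |

**Related Work:** Gupta et al. [2] gave a statistical form of the privacy notion of [1] and established it for polynomial coefficients. Secure summation by modular masks is classical [3], [4], [5], and our upper bound is a direct application of it. Correlated noise has also been analyzed under differential privacy [6]. Pasquini et al. [7] showed that a malicious server can defeat secure aggregation by giving clients different models. In our setting all agents follow the protocol.

Without privacy, the complexity of distributed optimization is studied in [8], [9], [10], and similarity is exploited in [11]. Woodworth and Srebro [10] proved that *deterministic* algorithms need about $nK^*$ queries for smooth objectives, and that randomized ones do better. Query lower bounds are known for differentially private oracles [12] and for hiding the minimizer from an observer [13]. Rosulek [14] studied which functions can be securely computed from oracle access alone. We know of no earlier lower bound on the convergence cost of revealing only the sum.

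Our hard functions use the randomly rotated chains of [15], [10], [17] and the local smoothing of [16]. Our distinguishing test is a correlation test, in the spirit of tracing attacks [18]. The new ingredient is the use of function sharing inside a lower bound: two agents are given pieces of a function that neither of them can see.

## II. Notation and Problem Formulation

The agents $\mathcal V=\{1,\dots,n\}$, $n\ge3$, form a connected undirected graph $\mathcal G$ with distance $\operatorname{dist}$ and diameter $d$. The feasible set $\mathcal X$ is the unit ball of $\mathbb R^D$. Let $f=\frac1n\sum_i f_i$, with minimum $f^*$ on $\mathcal X$ attained at $x^*$. Norms are Euclidean or operator norms. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Assumption 1 (Objective Functions).** The instance $(f_1,\dots,f_n)$ belongs to the class $\mathcal F=\mathcal F(L,N,\mu,\zeta)$ defined by the following conditions on $\mathcal X$.

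1. Each $f_i$ is $\mu$-strongly convex, where $\mu=0$ means convex.
2. Each $\nabla f_i$ has norm at most $L$ and is $N$-Lipschitz.
3. Each $\nabla f_i-\nabla f_j$ has norm at most $\zeta$ and is $\zeta$-Lipschitz.

The case $\mu=0$, $\zeta=\infty$ is the setting of [1] on a ball.

**Assumption 2 (Algorithms).** Each agent starts with random coins. These may be arbitrarily correlated across agents but are independent of the instance. In each synchronous round, agent $i$ reads the messages sent to it in earlier rounds, makes adaptive *queries* $x\in\mathcal X$ that return $f_i(x)$ and $\nabla f_i(x)$, and sends arbitrary messages to its neighbors over private links. Its actions are measurable functions of its coins, received messages and query answers. No agent makes more than $M$ queries in an execution.

**Problem 1.** On every instance in $\mathcal F$, agent 1 must output $\hat x\in\mathcal X$ such that $f(\hat x)-f^*\le\varepsilon$ with probability at least $2/3$.

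Asking only one agent for an answer strengthens the lower bounds. Our algorithm gives the answer to everyone. The classical dimension-free query complexity for a single machine is

$$K^*=\min\Big\{\frac{L^2}{\varepsilon^2},\sqrt{\frac N\varepsilon}\Big\}\ \text{ if }\mu=0,\qquad K^*=\sqrt\kappa\,\log\frac N\varepsilon\ \text{ if }\mu>0,$$

the latter for small $\varepsilon$. We assume $\varepsilon\le\min\{L,N\}/3$ throughout.

## III. Distributed Algorithms

### A. Algorithms without Privacy

The first row of the table is known. Accelerated descent on the agents' Moreau envelopes takes $O(L/\varepsilon)$ aggregations, and sampling one agent per step takes $O(L^2/\varepsilon^2)$ queries [9], [10].

The other rows follow by local preconditioning, as in [11]. Agent 1 collects $\nabla f(x_k)$ and computes $x_{k+1}$ by minimizing

$$f_1(x)+\langle\nabla f(x_k)-\nabla f_1(x_k),x\rangle+\tfrac\zeta2\|x-x_k\|^2$$

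over $\mathcal X$. Up to an additive constant, this function lies between $f$ and $f+\zeta\|x-x_k\|^2$. Hence the errors $e_k=f(x_k)-f^*$ satisfy

$$e_{k+1}\le(1-s)e_k+\zeta s^2\|x_k-x^*\|^2\qquad\text{for all }s\in[0,1].$$

This gives $e_k=O(\zeta/k)$, and $e_{k+1}\le(2\zeta/\mu)e_k$ when $\mu>0$. For the parameters in the table it suffices to solve each local problem to accuracy $c\varepsilon$.

### B. `LOCKSTEP` Algorithm

`LOCKSTEP` runs a deterministic centralized gradient method. It masks the gradients with network-balanced noise as in [1], drawn from the torus $\mathbb T=(\mathbb R/4nL\mathbb Z)^D$ in the manner of [4].

**Algorithm 1 (`LOCKSTEP`).** Fix a breadth-first tree rooted at agent 1. In iteration $k$:

1. Agent 1 sends the method's next query point $x_k$ down the tree.
2. Each agent $j$ sends an independent uniform $s_k^{j,i}\in\mathbb T$ to each neighbor $i$ in $\mathcal G$.
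3. Each agent $j$ computes $g_k^j=\nabla f_j(x_k)+\sum_i s_k^{i,j}-\sum_i s_k^{j,i}$ in $\mathbb T$.
4. The vectors $g_k^j$ are added up the tree, and agent 1 recovers $\nabla f(x_k)$.

At the end, agent 1 sends the method's output down the tree.

## IV. Main Results

**Theorem 1.** With a suitable centralized method, `LOCKSTEP` gives all agents an $\varepsilon$-optimal point in every execution. It uses $O(dK^*)$ rounds and $O(nK^*)$ queries.

**Privacy Claims:** The *view* of a coalition $\mathcal A\subset\mathcal V$ consists of its members' objectives, coins and received messages.

**Definition 1.** An algorithm is *$(\Lambda,\delta)$-private against $\mathcal A$* on a class of instances if

$$\Pr\nolimits_I[\text{view}\in E]\le e^{\Lambda}\Pr\nolimits_{I'}[\text{view}\in E]+\delta \tag{1}$$

for every event $E$ and all instances $I,I'$ in the class that have the same sum and agree on $\mathcal A$.

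This is a statistical counterpart of property (P2) of [1]. It follows [2], but compares all pairs of instances with the same sum. It is implied by total variation distance at most $\delta$. A Kullback–Leibler bound $R$ implies it with $\Lambda=10(R+1)$ and $\delta=1/10$, by Markov's inequality applied to the positive part of the log-likelihood ratio.

**Theorem 2.** `LOCKSTEP` is $(0,0)$-private against every $\mathcal A$ for which $\mathcal G-\mathcal A$ is connected. On a $(t+1)$-connected network this covers all coalitions of size at most $t$.

**Convergence-Privacy Trade-off:** Our main result is that no private algorithm is faster.

**Theorem 3.** There are absolute constants $c,C>0$ with the following property. Suppose that either

- **(a)** $\mu=0$, $\ \zeta\ge C\varepsilon$, $\ K^*\ge C$, and $D\ge n^2(K^*)^C(1+\Lambda+\log M)$; or
- **(b)** $L\ge N\ge C\mu>0$, $\ \varepsilon\le N(\min\{\zeta,\mu\}/N)^{10}$, and $D\ge n^2(N/\varepsilon)^C(1+\Lambda+\log M)$.

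Let an algorithm solve Problem 1 and be $(\Lambda,1/10)$-private on $\mathcal F$ against each single agent. Then its worst-case expected number of rounds is at least $c\,dK^*$, and its worst-case expected number of queries is at least $c\,nK^*$.

Both $\Lambda$ and $\log M$ may grow linearly with the dimension. In this regime, the best error that a private algorithm can guarantee for convex objectives in $T\ge Cd$ rounds is

$$\Theta\Big(\min\Big\{L\sqrt{d/T},\ Nd^2/T^2\Big\}\Big).$$

So when $N$ is large, the exponent $1/2$ in the rate of [1] is the best that any private algorithm can have, although the rate $Ld/T$ is available without privacy.

**Remark 1 (Similarity).** The condition on $\zeta$ in (a) is sharp up to a constant. If $\zeta\le\varepsilon/4$, an $\varepsilon/2$-minimizer of $f_1$ solves Problem 1 with no communication. The cost therefore jumps from zero communication to its worst-case value. In (b), no positive $\zeta$, however small, improves the linear rate.

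**Remark 2 (Cryptography).** The proof uses (1) only for events of the form "some query of this agent has a large projection on a fixed subspace." These are efficiently testable, so encrypting the messages does not help. If a trusted party is linked to all agents, the same proof still gives $\Omega(K^*)$ rounds and $\Omega(nK^*)$ queries.

**Remark 3 (Oracle access).** Assumption 2 is essential. Agents that can recover their entire objectives, as for the polynomials in [1], need only one secure sum. Protocols that evaluate a circuit for $f_i$ on encrypted points are also outside the model.

## V. Performance Analysis

**Proof of Theorem 1:** The masks cancel, and each coordinate of $\sum_j\nabla f_j(x_k)$ lies in $[-nL,nL]$. Thus Step 4 recovers the gradient exactly. An iteration costs $O(d)$ rounds and $n$ queries.

After $K$ queries in $\mathcal X$, projected gradient descent from $0$ has error at most $L/\sqrt K$ [19, Theorem 3.2]. The method of [20, Theorem 2] has error at most $2N\|x_1-x^*\|^2/K^2$. If $\mu>0$, restarting the latter every $\lceil\sqrt{8\kappa}\rceil$ steps halves the error each time. $\square$

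We derive Theorem 3 from a general statement about chains. Let $\|h\|_{C^m}$ be the largest norm of a derivative of $h$ of order $0,\dots,m$ on the unit ball. A *frame* is a matrix with orthonormal columns.

**Definition 2.** A $C^3$ function $H:\mathbb R^K\to\mathbb R$ is a *chain with margin $\gamma$* if, for each $2\le k\le K$, its restriction to

$$\{y:\ |y_j|\le2\gamma\text{ for all }j\ge k-1\}$$

depends only on $y_1,\dots,y_{k-1}$.

For a $D\times K$ frame $P$, put $h_P(x)=H(P^Tx)+\frac\lambda2\|x\|^2$. Let $\mathcal C(H,\lambda,\zeta)$ be the class of instances for which some $P$ satisfies $\|f_i-h_P\|_{C^2}\le\zeta/2$ for all $i$.

**Theorem 4.** There are absolute constants $c_0,C>0$ with the following property. Let $H$ be a chain on $\mathbb R^K$ with margin $\gamma$, let $0<\zeta\le\lambda$, and put $B=\lambda+\|H\|_{C^3}$. Suppose that $H(y)+\frac\lambda2\|y\|^2$ has an $\varepsilon$-minimizer $y^\circ$ on the unit ball such that

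$$\|y^\circ\|\le\tfrac34,\qquad r:=|y^\circ_K|\ge4\gamma,\qquad\varepsilon\le c_0\zeta^2r^4/\lambda. \tag{2}$$

Suppose also that

$$D\ge Cn^2K\Big(\frac B{\gamma\varepsilon}\Big)^8\big(1+\Lambda+\log(KM)\big). \tag{3}$$

Let an algorithm solve Problem 1 on $\mathcal C(H,\lambda,\zeta)$ and be $(\Lambda,1/10)$-private on this class against each single agent. Then its worst-case expected costs are at least $d(K-1)/18$ rounds and $n(K-1)/30$ queries.

**The hard instance.** Choose $\lfloor n/3\rfloor\ge n/5$ disjoint triples of agents, one of which has pairwise distances at least $d/3$. If $d\ge2$, the ends and a middle vertex of a diametral path form such a triple. Assign each agent a *lane* $\ell(i)\in\{0,1,2\}$ so that each triple uses all three lanes and $\ell(1)=0$.

Fix a smooth $\vartheta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[4,\infty)$. Extend $H$ by one weak coordinate:

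$$G(y,t)=H(y)+\eta\,\vartheta(4y_K^2/r^2)\,t,\qquad\eta=c_1\zeta r^2.$$

Choose the absolute constant $c_1\le1/8$ so that the new term has $C^2$ norm at most $\zeta/8$. Put $c_0=c_1^2/400$. Then (2) gives

$$\varepsilon\le\frac{\eta^2}{400\lambda}\le\frac\zeta8. \tag{4}$$

The new term vanishes when $|y_K|\le2\gamma$. Hence $G$ is a chain on $\mathbb R^{K+1}$ with margin $\gamma$. Moreover $\|G\|_{C^3}\le B+C\eta/r^3\le CB/\gamma$.

Set

$$\omega=\frac\varepsilon{6B},\qquad\theta=\frac{\gamma\omega}8,\qquad\omega_1=\dots=\omega_K=\omega,\qquad\omega_{K+1}=\frac\pi4.$$

Let $U$ be a uniformly random frame with columns $p_j,q_j\in\mathbb R^D$, $1\le j\le K+1$. For each lane $\ell$ define

$$v_j^\ell=\cos(\ell\omega_j)p_j+\sin(\ell\omega_j)q_j,\qquad w_j^\ell=-\sin(\ell\omega_j)p_j+\cos(\ell\omega_j)q_j.$$

Let $V^\ell$ have columns $v_j^\ell$. The instance $I(U)$ is

$$f_i(x)=G\big((V^{\ell(i)})^Tx\big)+\tfrac\lambda2\|x\|^2.$$

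The vectors $w_j^\ell$ do not appear in the objectives of lane $\ell$. We measure how far a point has left that lane, at levels $k$ and beyond, by

$$\beta_k^\ell(x)=\Big(\sum_{j\ge k}\langle w_j^\ell,x\rangle^2\Big)^{1/2}.$$

In the execution on $I(U)$, let $\tau_i(k)$ be the first round in which agent $i$ queries a point with $\beta_k^{\ell(i)}(x)\ge\theta$, or $\infty$ if there is none. Here the output counts as an extra query of agent 1. Note that $\tau_i(k)$ is nondecreasing in $k$.

The first lemma says that agent 1 must leave its lane at the last level.

**Lemma 1.** Let $P=[p_1\cdots p_K]$. Every objective of $I(U)$ satisfies $\|f_i-h_P\|_{C^2}\le\varepsilon+\zeta/8$. Every $\varepsilon$-optimal $x\in\mathcal X$ satisfies $\beta^0_{K+1}(x)\ge\theta$.

The second says that an agent must wait for others before it leaves its lane.

**Lemma 2.** Let $a,b,b'$ be distinct agents with $\ell(b)\ne\ell(b')$, and let $2\le k\le K+1$. With probability at least $7/8$ over $U$ and the coins,

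$$\tau_a(k)\ge\min_{i\in\{b,b'\}}\big(\tau_i(k-1)+\operatorname{dist}(a,i)\big). \tag{5}$$

The idea is as follows. While $b$ and $b'$ stay in their lanes, they query disjoint parts of the region where the later levels matter. Each could therefore be holding, unnoticed, a piece of an additional function. We choose that function so that the sum becomes the sum of a slightly rotated instance. Privacy forbids $a$ to distinguish the two situations. But in high dimension, a query outside the lane of $a$ shows whether it was computed from the original or the rotated directions.

Lemmas 1 and 2 are proved in Appendices A and B.

**Proof of Theorem 4:** By Lemma 1 and (4), $I(U)\in\mathcal C(H,\lambda,\zeta)$, and $\tau_1(K+1)<\infty$ with probability at least $2/3$.

Fix one of the triples $S$. Let $d_S\ge1$ be its smallest pairwise distance, and put $T(k)=\min_{i\in S}\tau_i(k)$. Then

$$\Pr[T(K)<\infty]\ge\tfrac23-\tfrac18.$$

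This is immediate if $1\in S$. Otherwise it follows from Lemma 2 with $a=1$, $k=K+1$ and $b,b'\in S$.

Applying Lemma 2 to each $a\in S$ and the other two members gives $\Pr[T(k)<T(k-1)+d_S]\le3/8$. Call $k\in\{2,\dots,K\}$ *slow* if $T(k-1)+d_S\le T(k)<\infty$. Each such index is slow with probability at least $\frac23-\frac18-\frac38=\frac16$. The number $Y_S$ of slow indices thus has mean at least $(K-1)/6$.

Since $T$ is nondecreasing, the execution lasts at least $d_SY_S$ rounds. The triple with $d_S\ge d/3$ gives the bound on rounds. If $Y_S>0$, members of $S$ query in at least $Y_S+1$ different rounds, and at most one of these queries is the output. Summing over the disjoint triples gives the bound on queries. Each bound holds on average over $U$, and hence for some $U$. $\square$

It remains to supply the chains. They are constructed in Appendix C.

**Lemma 3.** Under either hypothesis of Theorem 3, there are $K\ge\max\{2,cK^*\}$, a chain $H$ on $\mathbb R^K$, and parameters $\lambda$ and $\zeta'\le\lambda$ such that (2) holds with $\zeta'$ in place of $\zeta$, and $\mathcal C(H,\lambda,\zeta')\subset\mathcal F$. Moreover, $KB/(\gamma\varepsilon)$ is bounded by a fixed polynomial in $K^*$ in case (a), and in $N/\varepsilon$ in case (b).

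**Proof of Theorem 3:** Accuracy and privacy on $\mathcal F$ imply the same on the subclass from Lemma 3. The assumed bound on $D$ implies (3), so Theorem 4 applies. $\square$

## VI. Privacy with `LOCKSTEP`

**Proof of Theorem 2:** Let $\mathcal H=\mathcal V\setminus\mathcal A$. The points $x_k$ are determined by $f$. Condition on all masks sent or received by $\mathcal A$, whose law does not depend on the instance.

In iteration $k$, the remaining masks enter $(g_k^j)_{j\in\mathcal H}$ through a continuous homomorphism into the zero-sum subgroup of $\mathbb T^{\mathcal H}$. This map is onto. As in [1], one can fix a spanning tree of $\mathcal G-\mathcal A$ and solve for its masks from the leaves inward.

A continuous surjective homomorphism of compact groups preserves the uniform distribution. Hence $(g_k^j)_{j\in\mathcal H}$ is uniform on a coset of the zero-sum subgroup, independently for each $k$. The coset is determined by the fixed masks and by

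$$\sum_{j\in\mathcal H}\nabla f_j(x_k)=n\nabla f(x_k)-\sum_{j\in\mathcal A}\nabla f_j(x_k).$$

The view is a function of these masked vectors, the fixed masks and the objectives of $\mathcal A$. Its law therefore depends only on $f$ and $(f_j)_{j\in\mathcal A}$. $\square$

## VII. Conclusion

We have determined, up to constant factors, the rounds and gradient queries needed for high-dimensional convex optimization that reveals only the sum of the objectives. Running a centralized method through secure sums is optimal, even when the objectives are nearly identical.

The dimension required by the proof is polynomial, but the exponent is large and we have not tried to reduce it. The trade-off in moderate dimension remains open. So does the cost of weaker goals, such as hiding only which agent holds which objective.

## Appendix

We use three standard facts. The product and chain rules give, for frames $V,V'$ of the same size,

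$$\|gh\|_{C^2}\le4\|g\|_{C^2}\|h\|_{C^2},\qquad\|h\circ V^T-h\circ V'^T\|_{C^2}\le3\|h\|_{C^3}\|V-V'\|. \tag{6}$$

If $z$ is uniform on the unit sphere of an $m$-dimensional subspace and $\|x\|\le1$, then [21, Lemma 2.2]

$$\Pr[|\langle z,x\rangle|\ge t]\le2e^{-mt^2/2}. \tag{7}$$

### A. Proof of Lemma 1 (Accuracy Lemma)

The first $K$ columns of $V^\ell$ form a frame within $2\omega$ of $P$. By (6), replacing that frame by $P$ changes the $H$ term of $f_i$ by at most $6B\omega=\varepsilon$ in $C^2$ norm. The weak term has $C^2$ norm at most $\zeta/8$. This proves the first claim.

For the second, write $y=P^Tx$, $s=\langle p_{K+1},x\rangle$ and $t=\langle q_{K+1},x\rangle$, so that $\beta^0_{K+1}(x)=|t|$. Let

$$\bar v=\frac1n\sum_i v_{K+1}^{\ell(i)}=\bar s\,p_{K+1}+\bar t\,q_{K+1}.$$

Then $\|\bar v\|\le1$. Also $\bar t\ge1/5$, since at least a fifth of the agents are in lane 2 and no agent contributes negatively. Define

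$$\tilde f(x)=H(y)+\tfrac\lambda2\|x\|^2+\eta\,\vartheta(4y_K^2/r^2)(\bar s s+\bar t t).$$

It is obtained from $f$ by replacing the first $K$ columns of each $V^\ell$ by $P$. On the unit ball $\|\nabla G\|\le\|H\|_{C^3}+\zeta/8\le B$. Hence $|f-\tilde f|\le2B\omega\le\varepsilon$ on $\mathcal X$.

Let $h^*$ be the minimum of $H(y)+\frac\lambda2\|y\|^2$ on the unit ball. Every $x\in\mathcal X$ satisfies

$$\tilde f(x)\ge h^*+\tfrac\lambda2s^2-\eta|\bar s s|-\eta|t|\ge h^*-\frac{\eta^2\bar s^2}{2\lambda}-\eta|t|.$$

The point $x^\circ=Py^\circ-(\eta/\lambda)\bar v$ lies in $\mathcal X$, and the factor $\vartheta$ equals $1$ there. Thus

$$\tilde f(x^\circ)\le h^*+\varepsilon-\frac{\eta^2(\bar s^2+\bar t^2)}{2\lambda}.$$

If $x$ is $\varepsilon$-optimal for $f$, then $\tilde f(x)\le\tilde f(x^\circ)+3\varepsilon$. Combining these inequalities with (4),

$$\eta|t|\ge\frac{\eta^2}{50\lambda}-4\varepsilon\ge4\varepsilon.$$

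Since $\eta\le B$, we conclude that $|t|\ge4\varepsilon/B\ge\theta$. $\square$

### B. Proof of Lemma 2 (Waiting Lemma)

Put $\sigma=c_2\gamma\theta^2\varepsilon/(nB)$, where $c_2<1$ is an absolute constant fixed in Step 2. Note that $\sigma<\gamma$.

**Step 1: A rotated instance.** Write $v_j,w_j$ for the vectors of lane $\ell(a)$. They determine $U$ through fixed plane rotations. Extend $U$ by columns $Z=[z_k\cdots z_{K+1}]$ to a uniformly random frame, independently of the coins. For $j\ge k$ set

$$w_j'=\cos\sigma\,w_j+\sin\sigma\,z_j,\qquad z_j'=\sin\sigma\,w_j-\cos\sigma\,z_j,$$

and for $j<k$ set $w_j'=w_j$. Let $Z'=[z'_k\cdots z'_{K+1}]$. Let $U'$ be the frame whose lane $\ell(a)$ vectors are $v_j,w_j'$.

The frame $(U',Z')$ is $(U,Z)$ multiplied on the right by a fixed orthogonal matrix. It is therefore also uniformly distributed.

Write $I(U')=(f_1',\dots,f_n')$. Then $f_a'=f_a$. For each lane, $V^\ell(U')-V^\ell(U)$ has mutually orthogonal columns of length at most $\sigma$, and its first $k-1$ columns vanish. By (6), the function

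$$\Gamma=\sum_i(f_i'-f_i)$$

satisfies $\|\Gamma\|_{C^2}\le CnB\sigma/\gamma$.

**Step 2: Sharing $\Gamma$ between $b$ and $b'$.** Define

$$\chi(x)=\vartheta\big(\beta_{k-1}^{\ell(b)}(x)^2/\theta^2\big).$$

Both $\chi$ and $1-\chi$ have $C^2$ norm at most $C/\theta^2$. Let $J$ be the instance obtained from $I(U)$ by the replacements

$$f_b\to f_b+\chi\Gamma,\qquad f_{b'}\to f_{b'}+(1-\chi)\Gamma.$$

By (6), both added terms have $C^2$ norm at most $\varepsilon$ if $c_2$ is small enough. By Lemma 1 and (4), every objective of $J$ is within $2\varepsilon+\zeta/8\le\zeta/2$ of $h_P$.

So $J$ and $I(U')$ both belong to $\mathcal C(H,\lambda,\zeta)$. They have the same sum and the same objective at $a$. Hence (1) applies to them, for every value of $(U,Z)$.

**Step 3: Neither piece is visible from its holder's lane.** If $\beta_{k-1}^{\ell(b)}(x)<\theta$, then $\chi\Gamma$ vanishes near $x$.

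Now let $x\in\mathcal X$ satisfy $\beta_{k-1}^{\ell(b')}(x)<\theta$. We claim that $(1-\chi)\Gamma$ vanishes near $x$. This is clear if $\beta_{k-1}^{\ell(b)}(x)>2\theta$, so assume $\beta_{k-1}^{\ell(b)}(x)\le2\theta$. With $\phi_j=(\ell(b')-\ell(b))\omega_j$ we have

$$\sin\phi_j\;v_j^{\ell(b)}=\cos\phi_j\;w_j^{\ell(b)}-w_j^{\ell(b')}.$$

Since $\omega\le|\phi_j|\le\pi/2$, we have $|\sin\phi_j|\ge\omega/2$. Therefore

$$\Big(\sum_{j\ge k-1}\langle v_j^{\ell(b)},x\rangle^2\Big)^{1/2}\le\frac{6\theta}\omega.$$

The projection of $x$ onto $\operatorname{span}\{p_j,q_j:j\ge k-1\}$ thus has length at most $6\theta/\omega+2\theta\le\gamma$.

It follows that, in every lane, the coordinates $j\ge k-1$ of both $V^\ell(U)^Tx$ and $V^\ell(U')^Tx$ have absolute value at most $\gamma+\sigma<2\gamma$. They remain below $2\gamma$ near $x$. The first $k-1$ coordinates of the two vectors are always equal. Since $G$ is a chain, $f_i'=f_i$ near $x$ for every $i$. This proves the claim.

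**Step 4: The executions agree for a while.** Run the algorithm on $I(U)$ and on $J$ with the same coins. Using the times $\tau$ from the execution on $I(U)$, put

$$t_i=\min_{j\in\{b,b'\}}\big(\tau_j(k-1)+\operatorname{dist}(i,j)\big).$$

We show by induction on $t$ that agent $i$ acts identically in both executions in every round $t<t_i$.

Each neighbor $j$ of $i$ has $t_j\ge t_i-1>t-1$. So agent $i$ has the same history and the same incoming messages at the start of round $t$. If $i\notin\{b,b'\}$, it also has the same objective. If $i\in\{b,b'\}$, then $t<\tau_i(k-1)$, and by Step 3 its successive queries in round $t$ receive the same answers. This completes the induction.

**Step 5: The test.** Let $E$ be the event that some query $x$ of agent $a$ satisfies $\|Z'^Tx\|\ge\sigma\theta/4$. For fixed $(U,Z)$, this event is determined by the view of $a$.

The execution on $I(U')$ depends only on $U'$ and the coins. Given these, each of the at most $K$ columns of $Z'$ is a uniform unit vector in a subspace of dimension $D-2K-2$. By (7) and a union bound, the probability of $E$ on $I(U')$, averaged over $(U,Z)$, is at most

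$$\xi=2K(M+1)\exp\Big(-\frac{(D-2K-2)\sigma^2\theta^2}{32K}\Big).$$

Averaging (1) shows that the probability of $E$ on $J$ is at most $e^\Lambda\xi+1/10$.

The same concentration argument applies to $I(U)$ and $Z$. Except with probability $\xi$, every query of $a$ on $I(U)$ satisfies $\|Z^Tx\|<\sigma\theta/4$.

Suppose that this holds and that (5) fails, so that $\tau_a(k)<t_a$. Then in some round before $t_a$, agent $a$ queries a point $x$ with $\beta_k^{\ell(a)}(x)\ge\theta$. For this point,

$$\|Z'^Tx\|\ge\theta\sin\sigma-\|Z^Tx\|\ge\sigma\theta/4.$$

By Step 4, agent $a$ makes the same query on $J$, so $E$ occurs on $J$.

Consequently (5) fails with probability at most $1/10+(1+e^\Lambda)\xi$. Since $\sigma\theta=c\,(\gamma\varepsilon/B)^4/n$, condition (3) gives $(1+e^\Lambda)\xi\le1/40$. The failure probability is at most $1/8$. $\square$

### C. Proof of Lemma 3 (Chain Lemma)

**Case (a).** Let $\lambda=\zeta'=16\varepsilon/c_0$. For $K\ge2$, to be chosen below, put $m=K-1$ and $\gamma=\varepsilon/(9\lambda K^{3/2})$. Define

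$$H_0(y)=\max\Big\{y_1-8\gamma,\ \dots,\ y_m-8m\gamma,\ \frac{y_K}{\sqrt m}-8K\gamma\Big\}.$$

For a convex 1-Lipschitz function $h$, form the Moreau envelope $\min_u\{h(u)+\|y-u\|^2/(2\gamma)\}$. Convolve it in each coordinate with a fixed smooth probability density rescaled to $[-\gamma,\gamma]$. Call the result $\mathsf Sh$.

The function $\mathsf Sh$ is convex and 1-Lipschitz. Its Hessian has norm at most $1/\gamma$, and its third derivative has norm at most $C\sqrt K/\gamma^2$. The minimizing $u$ lies within $\gamma$ of $y$, so $\mathsf Sh(y)$ is determined by the values of $h$ on $y+[-2\gamma,2\gamma]^K$. Since $H_0$ is also 1-Lipschitz in the maximum norm, $|\mathsf SH_0-H_0|\le2\gamma$.

Let $H=\lambda\sqrt m\,\mathsf SH_0$. To check the chain property, suppose $|y_j|\le2\gamma$ for all $j\ge k-1$. On the cube $y+[-2\gamma,2\gamma]^K$, term $k-1$ of the maximum is at least $4\gamma-8k\gamma$, and every later term is at most this number. Deleting the later terms therefore leaves $\mathsf SH_0(y)$ unchanged. What remains depends only on $y_1,\dots,y_{k-1}$.

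Let $y^\circ=-\frac12(m^{-1/2},\dots,m^{-1/2},1)$, so that $\|y^\circ\|^2=1/2$ and $r=1/2$. Averaging the terms of $H_0$ with weights $\frac1{2m},\dots,\frac1{2m},\frac12$ gives $H_0(y)\ge-\langle y^\circ,y\rangle/\sqrt m-8K\gamma$. Hence, for all $y$,

$$H(y)+\tfrac\lambda2\|y\|^2\ge-\tfrac\lambda4-\lambda\sqrt m\,(8K+2)\gamma\ge-\tfrac\lambda4-\varepsilon.$$

At $y^\circ$ we have $\mathsf SH_0\le-1/(2\sqrt m)$, so the left side is at most $-\lambda/4$. Thus $y^\circ$ is an $\varepsilon$-minimizer, and (2) holds by the choice of $\lambda$ and $\gamma$.

Every objective in $\mathcal C(H,\lambda,\zeta')$ has Hessian at least $(\lambda/2)\,\mathrm{Id}$. Its gradient has norm at most $\lambda\sqrt m+\frac32\lambda\le C\varepsilon\sqrt K$. Its Hessian has norm at most $\lambda\sqrt m/\gamma+\frac32\lambda\le C\varepsilon K^2$. Two objectives of one instance differ by at most $\zeta'\le\zeta$ in $C^2$ norm. So the class lies in $\mathcal F$ for $K=\lfloor cK^*\rfloor$. Finally, $B/(\gamma\varepsilon)\le CK^6$.

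**Case (b).** Let $\lambda=2\mu$, $\zeta'=\min\{\zeta,\mu\}$ and $u=\varepsilon/N$. The hypotheses give $u^{1/10}\le\zeta'/N\le1/\kappa$, with $\kappa$ as large as we wish. Put

$$K=\Big\lfloor\frac{\sqrt\kappa}{200}\log\frac1u\Big\rfloor,\qquad\gamma=\frac u{2K},\qquad\rho=1-\frac{10}{\sqrt\kappa}\ge\frac12,\qquad\nu=\frac{\lambda\rho}{(1-\rho)^2}\le\frac N{50}.$$

Define $\psi$ by $\psi(0)=\psi'(0)=0$ and $\psi''(t)=\vartheta(t^2/(16\gamma^2))$. It is convex, vanishes on $[-4\gamma,4\gamma]$, and satisfies $|\psi(t)-t^2/2|\le8\gamma|t|$. With the constant $y_0=\kappa^{-1/2}$, let

$$H(y)=\nu\Big[\sum_{j=1}^K\psi(y_j-y_{j-1})+(1-\rho)\psi(y_K)\Big].$$

If $|y_j|\le2\gamma$ for all $j\ge k-1$, every term involving $y_k,\dots,y_K$ vanishes. So $H$ is a convex chain with margin $\gamma$.

If $\psi(t)$ is replaced by $t^2/2$, the gradient of $H(y)+\frac\lambda2\|y\|^2$ vanishes at $y_j^\circ=y_0\rho^j$, because $\nu(2-\rho-1/\rho)+\lambda=0$. On the unit ball, this replacement changes $H$ by at most $16\gamma\nu(K+1)\le\varepsilon/2$. Also $\|y^\circ\|^2\le y_0^2/(1-\rho)\le1/10$. Hence $y^\circ$ is an $\varepsilon$-minimizer of the required norm.

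Since $\rho\ge e^{-20/\sqrt\kappa}$,

$$r=y_0\rho^K\ge\kappa^{-1/2}u^{1/10}\ge u^{3/20}\ge4\gamma.$$

Using $\lambda\le N$ and $u^{1/5}\le\kappa^{-2}\le c_0$, we get

$$c_0\zeta'^2r^4/\lambda\ge c_0Nu^{4/5}\ge Nu=\varepsilon.$$

This verifies (2).

On the unit ball, $\|\nabla^2H\|\le5\nu$ and $\|\nabla H\|\le6\nu$. So every objective in $\mathcal C(H,\lambda,\zeta')$ has gradient and Hessian of norm at most $6\nu+3\mu\le N\le L$. Its Hessian is at least $(\lambda-\zeta'/2)\,\mathrm{Id}\succeq\mu\,\mathrm{Id}$. Two objectives of one instance differ by at most $\zeta'\le\zeta$ in $C^2$ norm. The class therefore lies in $\mathcal F$. Finally, $B\le CNK/\gamma$ and $K\le1/u$, so $KB/(\gamma\varepsilon)$ is bounded by a fixed polynomial in $N/\varepsilon$. $\square$
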